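\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\Th}{\Theta}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\bp}{\mathbf p}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bk}{\mathbf k}
\newcommand{\bd}{\mathbf d}
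\newcommand{\bv}{\mathbf v}
\newcommand{\bff}{\mathbf f}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf Time-Inconsistent Linear-Quadratic Control\\ with Hidden Actions\\
--- The Feedbacks Selected by Vanishing Colored Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear-quadratic problems with general discounting and conditional means in the cost. The coefficients are deterministic, the control enters only the drift, through a matrix of full column rank, and the weights satisfy the usual positivity conditions, with a positive definite weight on the terminal mean. The successive selves observe the state and the driving Brownian motion, but not earlier actions. We add a small disturbance, generated by a linear filter, and determine the $L^2$ closure of the set of feedback gains that arise as zero-noise limits of linear equilibria. It consists of all gains that prescribe the optimal action at those states from which the optimal control is time-consistent. Thus the limit is independent of the disturbance only for time-consistent problems, and for a controllable deterministic system with hyperbolic discounting the limits are dense among all gains. If the weights are Lipschitz in the initial time, the disturbances can be chosen so that the equilibrium is unique among all path-dependent strategies satisfying a tail bound.
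\end{abstract}

\section{Introduction.}

Fix $T>0$ and a scalar Brownian motion $W$, and let $\E_t$ denote conditional expectation given the information available at time $t$. We study the state equation
\begin{equation}\label{state}
dX(s)=[A(s)X(s)+B(s)u(s)]ds+C(s)X(s)dW(s),\qquad X(t)=x,
\end{equation}
with $X(s)\in\R^n$ and $u(s)\in\R^m$, and the cost
\begin{equation}\label{cost}
\begin{split}
J(t,x;u)=\E_t\Big\{\int_t^T\big[&\la Q(s,t)X,X\ra+\la\bar Q(s,t)\E_tX,\E_tX\ra
+\la R(s,t)u,u\ra+\la\bar R(s,t)\E_tu,\E_tu\ra\big]ds\\
&+\la G(t)X(T),X(T)\ra+\la\bar G(t)\E_tX(T),\E_tX(T)\ra\Big\}.
\end{split}
\end{equation}
All coefficients are deterministic. The weights depend on $t$ and the conditional means enter quadratically, so a control that is optimal at time $t$ need not remain optimal later. One therefore looks for an equilibrium among the successive selves of the controller.

Yong \cite{Y17} gave two such solutions. In the open-loop one, which extends that of Hu, Jin and Zhou \cite{HJZ}, a self who deviates expects her successors to keep their control process. In the closed-loop one she expects them to keep their feedback. The two notions lead to different Riccati systems and, in general, to different controls. The closed-loop theory has been developed further in \cite{W20,MW} and, for nonlinear problems, in \cite{BKM,Des}. Intermediate notions appear in \cite{NLZK}, and \cite{HZ} compares the two basic ones. In these notions the form of the successors' reaction is prescribed. To decide which solution is the right one, we would like to derive that reaction.

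There is a classical way to do so. Let strategies depend on the whole past of the state, and add a small disturbance that makes every state path possible. A deviation then produces only histories that also occur in equilibrium, where the successors' behavior is fixed by their own incentives. Ba\c sar \cite{Bas} used this argument, with disturbances independent over time, to single out the feedback equilibrium of discrete-time linear-quadratic games. For \eqref{state}--\eqref{cost}, white noise likewise leads to Yong's closed-loop system. The next example shows that whiteness matters, however small the disturbance is.

\begin{example}\label{ex}
Let $n=m=1$ and
\[
dX=u\,ds+\eta\,d\xi,\qquad J=\E_t\Big[\int_t^Tu^2ds+g(t)X(T)^2\Big],
\]
where $g\in C^1([0,1])$ is positive, $g'$ does not vanish, and $T$ is small. If $\xi$ is a Brownian motion, the equilibrium is Yong's closed-loop feedback $u=-\Th^*X$. Now give $\xi$ an unknown constant drift, with an independent standard normal distribution. As $\eta\to0$, the equilibrium outcome converges to that of a feedback $u=-\Th X$ with
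\begin{equation}\label{shift}
\Th(t)-\Th^*(t)=\frac{g(T)g'(T)}{6(1+T)}(T-t)^3+o((T-t)^3),\qquad t\uparrow T.
\end{equation}
This is verified in Section 4. The successors read a deviation as evidence about the drift, and the size of their inference does not depend on $\eta$.
\end{example}

Our aim is to find how far this dependence goes. Let $\cN_t$ be the subspace of states $x$ for which the optimal control at $(t,x)$ is time-consistent, and let $-\Th^\circ(t)x$ be the initial value of the optimal control at $(t,x)$. We assume that $B$ has full column rank, that the weights satisfy the usual positivity conditions, and that $G+\bar G>0$. As the disturbance ranges over the outputs of linear filters, the $L^2$ closure of the set of zero-noise limit gains turns out to be exactly
\begin{equation}\label{G}
\mathfrak G=\big\{\Th\in L^2(0,T;\R^{m\times n}):\ \Th(t)x=\Th^\circ(t)x\ \text{ for all }x\in\cN_t,\ \text{a.e. }t\big\}.
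\end{equation}
This is Theorem \ref{main}. When $\cN_t=\{0\}$ for all $t<T$, every gain can be approximated, no matter how weak the time-inconsistency is. The result does not rest on a choice among many equilibria: for weights that are Lipschitz in $t$, the disturbed game can be arranged to have only one equilibrium among all path-dependent strategies satisfying a tail bound (Theorem \ref{unique}). If $C=0$, the disturbances are Gaussian and independent of $W$. In general they are Gaussian conditionally on $W$.

The mechanism, that a hidden action is used to manipulate an inference, is the signal jamming of Holmstr\"om \cite{Hol}; see Cisternas \cite{Cis} for continuous time. Bagwell \cite{Bag} showed that slight observation noise can remove the advantage of a first mover, and Maggi \cite{Mag} showed that the outcome then depends on the relative size of two uncertainties. Our theorem is similar in spirit to that of Weinstein and Yildiz \cite{WY}, who make any rationalizable action the unique one by perturbing higher-order beliefs. Here the costs are unchanged, nobody has private information about the disturbance, and only an additive term in the state equation varies. We use a weak formulation, as Hern\'andez and Possama\"i \cite{HP} do.

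The restrictions of the result should be kept in mind. It is essential that earlier actions are hidden. This is natural when the selves are successive managers or governments, and less so for one person with perfect recall. It is also why the control does not enter the diffusion in \eqref{state}, where covariation with $W$ would reveal it. Unlike \cite{Y17}, we have no conditional means in the state equation. Finally, the disturbance that selects a given gain is constructed from that gain, and we do not claim that every disturbance admits an equilibrium.

Section 2 contains estimates for the undisturbed problem, and Section 3 defines the disturbed game. In Section 4 we characterize its linear equilibria, state the main results, and discuss special cases. The disturbances are constructed in Section 5. Uniqueness is proved in Section 6.

\section{Preliminaries.}

We write $\wh Q=Q+\bar Q$, $\wh R=R+\bar R$, $\wh G=G+\bar G$ and $\wh R_t=\wh R(t,t)$. The constant $K$ may change from line to line. The following hypotheses hold throughout.

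\medskip
\noindent{\bf(H1)} The functions $A,B,C$ are continuous on $[0,T]$, and $B(s)$ has rank $m$ for every $s$.

\medskip
\noindent{\bf(H2)} The weights are symmetric and continuous for $0\le t\le s\le T$. Moreover $Q,\wh Q,G\ge0$, and $R,\wh R,\wh G\ge\delta I$ for some $\delta>0$.

\medskip
A \emph{triple} on $[t,T]$ is a collection $\bp=(X,u,X_T)$ of two processes and a random variable with
$\|\bp\|^2=\E_t[\int_t^T(|X|^2+|u|^2)ds+|X_T|^2]<\infty$. Unless otherwise stated, $X_T=X(T)$. The entries may be matrices with a common number of columns. Put
\[
q_t(\bp,\bp')=\int_t^T\big[X^\top Q(s,t)X'+u^\top R(s,t)u'\big]ds+X_T^\top G(t)X_T',
\]
define $\bar q_t$ in the same way with the barred weights, and set
\[
[\bp,\bp']_t=\E_tq_t(\bp,\bp')+\bar q_t(\E_t\bp,\E_t\bp').
\]
This bilinear form is bounded, and the cost \eqref{cost} is $[\bp,\bp]_t$. Separating means from fluctuations gives, for vector-valued triples,
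\begin{equation}\label{coercive}
[\bp,\bp]_t\ge\delta\,\E_t\int_t^T|u|^2ds+\delta|\E_tX_T|^2.
\end{equation}
We recall the pre-commitment solution from \cite{Y13}; see also \cite[Proposition 3.1]{Y17}.

\begin{proposition}\label{pre}
For each $t$, the equations
\begin{align*}
&P_s+PA+A^\top P+C^\top PC+Q-PBR^{-1}B^\top P=0,&&P(T,t)=G(t),\\
&\wh P_s+\wh PA+A^\top\wh P+C^\top PC+\wh Q-\wh PB\wh R^{-1}B^\top\wh P=0,&&\wh P(T,t)=\wh G(t),
\end{align*}
with weights evaluated at $(s,t)$, have a unique solution on $[t,T]$. For each square-integrable initial state $x$ at time $t$ there is a unique optimal pair $(X^{t,x},u^{t,x})$. It is generated by
\[
u=-R^{-1}B^\top P(X-\E_tX)-\wh R^{-1}B^\top\wh P\,\E_tX,
\]
and its cost is $\la\wh P(t,t)x,x\ra$.
\end{proposition}

In particular, the optimal pair has continuous paths, and
\[
u^{t,x}(t)=-\Th^\circ(t)x,\qquad\Th^\circ(t)=\wh R_t^{-1}B(t)^\top\wh P(t,t).
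\]
The function $\wh P(t,t)$ is continuous. It is uniformly positive definite, by \eqref{coercive} and the equation for $\E_tX$. Hence $\det(\Th^\circ B)$ is bounded away from zero.

A \emph{gain} is a bounded measurable function $\Th:[0,T]\to\R^{m\times n}$. Let $\Phi(s,t)$ be the fundamental matrix of $dX=(A-B\Th)X\,ds+CX\,dW$, and let $\cU_t$ be the Hilbert space of square-integrable $\R^m$-valued processes on $[t,T]$ adapted to the increments of $W$ after $t$. Define
\[
\bx_t=\big(\Phi(\cdot,t),-\Th\Phi(\cdot,t),\Phi(T,t)\big),\qquad
\La^\Th(t)=[\bx_t,\bx_t]_t-\wh P(t,t)\ge0.
\]
The matrix $\La^\Th(t)$ measures what self $t$ loses by using $\Th$ in place of her optimal control. For $w\in\cU_t$, let $\bk_tw$ be the triple generated in \eqref{state} by $X(t)=0$ and $u=-\Th X+w$. We apply $\bk_t$ to matrices column by column.

With $A_\Th=A-B\Th$, consider the Lyapunov equations
\begin{equation}\label{lyap}
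\begin{aligned}
&\Gamma_s+\Gamma A_\Th+A_\Th^\top\Gamma+C^\top\Gamma C+Q+\Th^\top R\Th=0,&&\Gamma(T,t)=G(t),\\
&\wh\Gamma_s+\wh\Gamma A_\Th+A_\Th^\top\wh\Gamma+C^\top\Gamma C+\wh Q+\Th^\top\wh R\Th=0,&&\wh\Gamma(T,t)=\wh G(t).
\end{aligned}
\end{equation}
It\^o's formula, with $\Gamma$ acting on fluctuations and $\wh\Gamma$ on means, gives
\begin{equation}\label{grad}
\begin{gathered}
{[\bx_t,\bx_t]_t}=\wh\Gamma(t,t),\qquad[\bk_tw,\bx_t]_t=\E\int_t^Tw^\top r_t\,ds,\\
r_t(s)=(B^\top\Gamma-R\Th)(\Phi-\E\Phi)+(B^\top\wh\Gamma-\wh R\Th)\E\Phi.
\end{gathered}
\end{equation}
Note that $r_t$ is deterministic when $C=0$.

\begin{lemma}\label{loss}
The following hold uniformly in $t$ and over any set of gains that is bounded in $L^\infty$.

{\rm(i)} The functions $\La^\Th$ are bounded and equicontinuous. If $\Th$ is replaced by $\Th'$, each of $\bx_t$, $\bk_t$ and $\La^\Th(t)$ changes in norm by at most $K\|\Th-\Th'\|_{L^2(t,T)}$.

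{\rm(ii)} For $x\in\R^n$, the three quantities
\[
\la\La^\Th(t)x,x\ra,\qquad\|r_tx\|_{\cU_t}^2,\qquad\|u^{t,x}+\Th X^{t,x}\|_{\cU_t}^2
\]
are bounded by constant multiples of one another.
\end{lemma}

\begin{proof}
Equicontinuity follows from \eqref{lyap} and the uniform continuity of the weights. The rest of (i) is the usual stability estimate for linear stochastic differential equations.

For (ii), let $w^*=u^{t,x}+\Th X^{t,x}$. The optimal triple is $\bx_tx+\bk_tw^*$, and it is $[\cdot,\cdot]_t$-orthogonal to the range of $\bk_t$. Therefore
\[
\la\La^\Th(t)x,x\ra=[\bk_tw^*,\bk_tw^*]_t,\qquad
\la r_tx,w\ra_{\cU_t}=-[\bk_tw,\bk_tw^*]_t.
\]
The form $[\bk_tw,\bk_tw]_t$ is bounded. It is also coercive, by \eqref{coercive} and $\|w\|=\|u+\Th X\|\le K\|u\|$. This proves (ii).
\end{proof}

For $t<T$, let $\cN_t$ be the set of $x\in\R^n$ such that, for every $s\in[t,T)$, the restriction of $u^{t,x}$ to $[s,T]$ is optimal at $(s,X^{t,x}(s))$. Write $\Phi^\circ$ and $\La^\circ$ for the objects associated with $\Th^\circ$.

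\begin{lemma}\label{N}
We have $x\in\cN_t$ if and only if $\La^\circ(s)\Phi^\circ(s,t)x=0$ almost surely for all $s\in[t,T]$. The set $\cN_t$ is a subspace that depends measurably on $t$. For $x\in\cN_t$, we have $u^{t,x}=-\Th^\circ X^{t,x}$, and $X^{t,x}(s)\in\cN_s$ almost surely for $t\le s<T$.
\end{lemma}

\begin{proof}
If $x\in\cN_t$, uniqueness and continuity of optimal controls give $u^{t,x}(s)=-\Th^\circ(s)X^{t,x}(s)$ for every $s$. So the optimal pair is generated by $\Th^\circ$, and no later self incurs a loss along it. Conversely, if all these losses vanish, the pair generated by $\Th^\circ$ is optimal at every time.

It follows that $\cN_t$ is the kernel of the continuous matrix function
$\Upsilon(t)=\int_t^T\E[\Phi^{\circ\top}\La^\circ\Phi^\circ]ds$. The last assertion follows from the flow property, which gives $\la\Upsilon(t)x,x\ra\ge\E\la\Upsilon(s)\Phi^\circ(s,t)x,\Phi^\circ(s,t)x\ra$.
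\end{proof}

We say that a map $\cT$ from $L^\infty(0,T;\R^k)$ to itself is a \emph{Volterra map} if, on each bounded set,
\begin{equation}\label{volt}
|\cT\phi(t)-\cT\phi'(t)|\le K\|\phi-\phi'\|_{L^2(t,T)}\qquad\text{for a.e. }t.
\end{equation}
By Gronwall's inequality such a map has at most one fixed point. On a closed invariant set where \eqref{volt} holds with one constant, it is a contraction for an exponentially weighted supremum norm, so it has a fixed point there.

\begin{lemma}\label{stab}
Let $\cT_j$ be Volterra maps whose constants are independent of $j$. Suppose that $\phi$ is bounded, and that the defects $\epsilon_j=\cT_j\phi-\phi$ are uniformly bounded and tend to zero in $L^2$. Then, for large $j$, the map $\cT_j$ has a fixed point $\phi_j$, and $\|\phi_j-\phi-\epsilon_j\|_\infty\to0$.
\end{lemma}

\begin{proof}
Take $K$ for the ball of radius $\|\phi\|_\infty+\sup_j\|\epsilon_j\|_\infty+1$. For large $j$, the functions $\phi+\epsilon_j+\chi$ with
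$|\chi(t)|^2\le2K^2\|\epsilon_j\|_{L^2}^2e^{2K^2(T-t)}$
lie in this ball. By \eqref{volt} they form a closed invariant set for $\cT_j$.
\end{proof}

\section{Linear-Quadratic Problem with a Small Disturbance.}

A \emph{filter} is a collection $(L,M,N)$ of bounded measurable deterministic functions with values in $\R^{d\times n}$, $\R^{n\times d}$ and $\R^{d\times d}$, for some $d\ge1$. A \emph{scale} is a right-continuous nondecreasing process $\sigma$, adapted to $W$, such that
\begin{equation}\label{scale}
\sigma(0)=1,\qquad\E_t\big[(\sigma(T)/\sigma(t))^p\big]\le K_p\quad\text{for all }t\in[0,T],\ p\ge1.
\end{equation}
Scales other than $\sigma=1$ are needed only for the uniqueness theorem. Let $\beta$ be an $n$-dimensional Brownian motion independent of $W$. For $\eta>0$, the disturbed system is
\begin{equation}\label{noisy}
\begin{aligned}
dX&=(AX+Bu+M\zeta)ds+CX\,dW+\eta\sigma\,d\beta,&X(0)&=x,\\
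d\zeta&=N\zeta\,dW+\eta\sigma L\,d\beta,&\zeta(0)&=\zeta_0.
\end{aligned}
\end{equation}
Our interest is in $\zeta_0=0$. Then the first equation is \eqref{state} with an added term $\eta\,d\xi$, where $\xi$ is centered, Gaussian given $W$, and depends neither on $\eta$ nor on the control. The cost is still \eqref{cost}.

Self $t$ observes the paths of $W$ and $X$ up to time $t$. To define strategies as arbitrary functions of these paths, take a probability $\PP$ under which $(W,Y)$ is a Brownian motion of dimension $1+n$, and define $X$ by
\[
dX=AX\,ds+CX\,dW+\eta\sigma\,dY,\qquad X(0)=x.
\]
The pairs $(W,X)$ and $(W,Y)$ generate the same augmented filtration $(\cG_t)$. A \emph{strategy} is a $(\cG_t)$-progressive process $u$ with square-integrable paths. It determines $\zeta^u$ and $\beta^u$ through
\begin{equation}\label{infer}
d\beta^u=dY-\frac{Bu+M\zeta^u}{\eta\sigma}\,ds,\qquad
d\zeta^u=N\zeta^u\,dW+\eta\sigma L\,d\beta^u,\qquad\zeta^u(0)=\zeta_0.
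\end{equation}
The strategy is \emph{admissible} if the Girsanov exponential of the drift in \eqref{infer} defines a probability $\PP^u$ and $\E^u\int_0^T|u|^2ds<\infty$. Under $\PP^u$, the pair $(W,\beta^u)$ is a Brownian motion and \eqref{noisy} holds. Let $J(t;u)$ be the cost \eqref{cost}, computed with $\E_t=\E^u[\,\cdot\,|\cG_t]$.

\begin{definition}\label{eq}
An admissible strategy $u$ is an \emph{equilibrium} if, for almost every $t$, the following holds. For every bounded progressive $v$ such that $u^h=u+v1_{[t,t+h)}$ is admissible for small $h$, and along every sequence $h\downarrow0$,
\[
\liminf_{h\downarrow0}\frac{J(t;u^h)-J(t;u)}h\ge0\qquad\text{almost surely.}
\]
\end{definition}

After time $t+h$, the strategy $u^h$ is the same function of the observed paths as $u$. Definition \ref{eq} is thus a closed-loop notion. The measures $\PP^u$ are all equivalent, so a deviation never leads to a history that is impossible in equilibrium.

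Given bounded measurable $\Th$ and $\Psi$, the associated \emph{linear strategy} is the unique process satisfying
\begin{equation}\label{lin}
u=-\Th X-\Psi\zeta^u.
\end{equation}
It is admissible, and so are all its variations $u^h$. Indeed, after stopping, the state solves a linear equation under the changed measure, with second moments bounded independently of the stopping time. Hence the Girsanov exponential is a martingale.

\begin{definition}
The pair $(\Th,\Psi)$ is a \emph{linear equilibrium} if \eqref{lin} is an equilibrium for every $(x,\zeta_0)$. In that case we say that the filter \emph{selects} $\Th$.
\end{definition}

We shall see that linear equilibria do not depend on $\eta$ or $\sigma$. For $\zeta_0=0$, linearity then shows that the equilibrium state and control are within $O(\eta)$, in $L^2$, of those generated by $u=-\Th X$ in \eqref{state}. A selected gain is therefore a zero-noise limit of equilibria.

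\section{Time-Consistent Equilibrium Solutions.}

\subsection{Linear equilibria.}

Fix a filter and a pair $(\Th,\Psi)$. Let $V(s,t)$ and $U(s,t)$ be the fundamental matrices of
\[
dV=NV\,dW,\qquad dU=-LMU\,ds+NU\,dW.
\]
Let $\bz_t$ be the triple generated by
\begin{equation}\label{z}
dX=(AX+Bu+MV)ds+CX\,dW,\qquad u=-\Th X-\Psi V,\qquad X(t)=0,
\end{equation}
where $V=V(\cdot,t)$. Finally, put
\begin{equation}\label{d}
w_t(s)=\Psi(s)U(s,t)L(t)B(t),\qquad\bd_t=\bx_tB(t)-\bk_tw_t.
\end{equation}
The triple $\bd_t$ is the effect of a unit deviation at time $t$. Its first term comes from the displacement of the state, and its second from the successors' mistaken forecast of the disturbance.

\begin{theorem}\label{char}
For any $\eta>0$ and any scale, $(\Th,\Psi)$ is a linear equilibrium if and only if
\begin{equation}\label{system}
\wh R_t\Th(t)=[\bd_t,\bx_t]_t,\qquad\wh R_t\Psi(t)=[\bd_t,\bz_t]_t\qquad\text{for a.e. }t.
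\end{equation}
This system has at most one bounded solution.
\end{theorem}

\begin{proof}
Let $u$ be the strategy \eqref{lin}, and let $u^h$ be a variation. By \eqref{infer}, the forecast error $e=\zeta^u-\zeta^{u^h}$ satisfies
\begin{equation}\label{error}
de=L(Bv1_{[t,t+h)}-Me)ds+Ne\,dW,\qquad e(t)=0.
\end{equation}
Work under $\PP^{u^h}$. The pair $(X,\zeta^{u^h})$ solves \eqref{noisy} with control
\[
-\Th X-\Psi\zeta^{u^h}+v1_{[t,t+h)}-\Psi e.
\]
Let $Z$ be the solution of \eqref{noisy} on $[t,T]$ with the same initial value and noises, but without the last two terms in the control. Let $\bp$ be its triple. By uniqueness in law, $[\bp,\bp]_t=J(t;u)$. Variation of constants shows that the actual triple is
\begin{equation}\label{response}
\bp+\bv+\int_t^{t+h}\bd_\tau v(\tau)d\tau,\qquad\bv=(0,v1_{[t,t+h)},0),
\end{equation}
where $\bd_\tau$ is extended by zero before $\tau$.

On $[\tau,T]$, the triple $\bp$ is $(\bx_\tau,\bz_\tau)Z(\tau)$ plus a term with mean zero given $\cG_\tau$ and $W$. That term does not contribute to $[\bd_\tau v(\tau),\bp]_t$. The triples $\bd_\tau,\bx_\tau,\bz_\tau$ are independent of $\cG_\tau$, the weights are uniformly continuous, and $\E_t|Z(\tau)-Z(t)|^2=O(h)$ for $\tau\le t+h$. Expanding the cost of \eqref{response}, we obtain
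\begin{equation}\label{expand}
J(t;u^h)-J(t;u)=2\int_t^{t+h}\la\E_tv(\tau),\Delta(\tau)Z(t)\ra d\tau+c_h+o(h),
\end{equation}
where $0\le c_h\le Kh\|v\|_\infty^2$ and
\[
\Delta(\tau)=\big([\bd_\tau,\bx_\tau]_\tau-\wh R_\tau\Th(\tau),\ [\bd_\tau,\bz_\tau]_\tau-\wh R_\tau\Psi(\tau)\big).
\]
This proves sufficiency.

Conversely, suppose that $(\Th,\Psi)$ is a linear equilibrium. Taking small constant $v$ in \eqref{expand} at Lebesgue points of $\Delta$ gives $\Delta(t)Z(t)=0$ for almost every $t$. The mean of $Z(t)$ under $\PP^u$ is an invertible linear function of $(x,\zeta_0)$. Letting the initial value run through a basis gives $\Delta=0$ almost everywhere.

The right sides of \eqref{system} define a Volterra map of $(\Th,\Psi)$, which proves uniqueness.
\end{proof}

\subsection{The selected gains.}

We can now state the main results. Recall the set $\mathfrak G$ from \eqref{G}.

\begin{theorem}\label{main}
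Let {\rm(H1)--(H2)} hold. The closure in $L^2(0,T;\R^{m\times n})$ of the set of gains selected by filters is $\mathfrak G$. If $C=0$, the same is true for filters with $N=0$.
\end{theorem}

Call an admissible strategy $u$ \emph{tame} if, for some $c>0$,
\begin{equation}\label{tame}
\E^u\exp(ca_*^2)<\infty,\qquad
a_*=1+\mathop{\rm ess\,sup}_{s\in[0,T]}\frac{|u(s)|+|X(s)|+|\zeta^u(s)|}{\sigma(s)}.
\end{equation}
Tame strategies need not be linear, Markovian or continuous.

\begin{theorem}\label{unique}
Let {\rm(H1)--(H2)} hold, and let the weights be Lipschitz in $t$, uniformly in $s$. Suppose that a filter has a linear equilibrium. Then there is a scale $\sigma$ such that, for every $\eta>0$ and every initial value, the strategy \eqref{lin} is tame and is the only tame equilibrium, up to $ds\times d\PP$-null sets. If $C=0$ and $N=0$, one can take $\sigma=1$.
\end{theorem}

\begin{corollary}
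Under {\rm(H1)--(H2)}, all filters that select a gain select the same one if and only if the optimal control of \eqref{state}--\eqref{cost} is time-consistent for every initial pair.
\end{corollary}

\begin{proof}
The set $\mathfrak G$ is a single point exactly when $\cN_t=\R^n$ for almost every $t$. By Lemma \ref{N} and continuity, this means $\La^\circ\equiv0$.
\end{proof}

Here are some special cases.

\medskip
\noindent\emph{Case 1. White noise.} If $L=0$ and $M=0$, then $\Psi=0$, and \eqref{system} reduces to $\wh R_t\Th=B^\top\wh\Gamma(t,t)$. Together with \eqref{lyap}, this is the closed-loop system of \cite[Theorem 4.5]{Y17}. The same equation for $\Th$ arises for every filter if the successors observe past actions and use the true $\zeta$, because the term $\Psi e$ is then absent.

\medskip
\noindent\emph{Case 2. An unknown drift.} In Example \ref{ex}, the innovation representation of $\xi$ has $L(s)=1/(1+s)$, $M=1$ and $N=0$. For small $T$, system \eqref{system} is solvable by contraction. Its second equation gives $\Psi(s)=g(T)(T-s)+o(T-s)$. Its first equation reads $\Th(t)=\wh\Gamma(t,t)-\int_t^Tw_tr_t\,ds$, so $\Th(s)=\wh\Gamma(s,s)+O((T-s)^2)$. Since $\wh\Gamma(s,t)-\wh\Gamma(s,s)=(g(t)-g(s))\Phi(T,s)^2$, we have $r_t(s)=-g'(T)(s-t)+o(T-t)$. Hence
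\[
\int_t^Tw_tr_t\,ds=-\frac{g(T)g'(T)}{6(1+T)}(T-t)^3+o((T-t)^3).
\]
Comparison with the equation for $\Th^*$, using Lemma \ref{loss}(i), proves \eqref{shift}.

\medskip
\noindent\emph{Case 3. Hyperbolic discounting.} Let $C=0$, let $(A,B)$ be constant and controllable, and let the barred weights vanish. For $k>0$, $Q_0\ge0$ and $R_0,G_0>0$, take
\[
Q(s,t)=\frac{Q_0}{1+k(s-t)},\qquad R(s,t)=\frac{R_0}{1+k(s-t)},\qquad G(t)=\frac{G_0}{1+k(T-t)}.
\]
Let $x\in\cN_t$, with optimal pair $(X,u)$, and fix $s\in(t,T)$. The first-order condition of self $\tau\in[t,s]$ for the action $u(s)$ is $\int_{[s,T]}(1+k(r-\tau))^{-1}\mu(dr)=0$, where
\[
\mu(dr)=R_0u(s)\delta_s(dr)+B^\top e^{A^\top(r-s)}Q_0X(r)dr+B^\top e^{A^\top(T-s)}G_0X(T)\delta_T(dr).
\]
Repeated differentiation in $\tau$ and the Stone--Weierstrass theorem give $\mu=0$. As $s$ varies, the atom at $s$ gives $u=0$, and the atom at $T$ gives $X(T)=0$ by controllability. Thus $\cN_t=\{0\}$, and the gains selected by Gaussian disturbances are dense in $L^2$, however small $k$ is.

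\medskip
\noindent\emph{Case 4. A conditional mean in the terminal cost.} Example 1.2 of \cite{Y17} has $dX=u\,ds+X\,dW$ and $J=\E_t\int_t^Tu^2ds+|\E_tX(T)|^2$. Its optimal control is the constant $-x/(T-t+1)$. Time-consistency would make $X(s)/(T-s+1)$ constant, which is impossible for $x\ne0$. Again $\cN_t=\{0\}$, and the selected gains are dense in $L^2$.

\section{Construction of the Disturbances.}

This section proves Theorem \ref{main}. We first allow the successors to react in an arbitrary way. We then show that a suitable disturbance makes nearly the same behavior an equilibrium.

A \emph{reaction} is a family of $m\times m$ processes $w_t$, measurable in $t$, whose columns are bounded in $\cU_t$ uniformly in $t$. We say that it \emph{supports} the gain $\Th$ if
\begin{equation}\label{support}
\wh R_t\Th(t)=[\bx_tB(t)-\bk_tw_t,\bx_t]_t\qquad\text{for a.e. }t.
\end{equation}
By Theorem \ref{char}, every selected gain is supported by a reaction.

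\begin{proposition}\label{supp}
A gain $\Th$ is supported by some reaction if and only if, for some $K$,
\begin{equation}\label{ineq}
|(\Th(t)-\Th^\circ(t))x|^2\le K\la\La^\Th(t)x,x\ra\qquad\text{for all }x\in\R^n,\ \text{a.e. }t.
\end{equation}
If $C=0$, the reaction can be taken deterministic. Every gain satisfying \eqref{ineq} belongs to $\mathfrak G$.
\end{proposition}

\begin{proof}
By \eqref{grad}, equation \eqref{support} is equivalent to
\[
\E\int_t^Tw_t^\top r_t\,ds=\gamma(t),\qquad\gamma(t)=B(t)^\top\La^\Th(t)-\wh R_t(\Th(t)-\Th^\circ(t)).
\]
We have $|\La^\Th x|^2\le K\la\La^\Th x,x\ra$. So, by Lemma \ref{loss}(ii), inequality \eqref{ineq} is equivalent to $|\gamma(t)x|\le K\|r_tx\|$. This bound is necessary by the Cauchy--Schwarz inequality. If it holds, put
\[
\Sigma(t)=\E\int_t^Tr_t^\top r_t\,ds,\qquad w_t=r_t\Sigma(t)^+\gamma(t)^\top,
\]
where $^+$ denotes the pseudoinverse. Then $\E\int w_t^\top r_t\,ds=\gamma$, and $\E\int w_t^\top w_t\,ds=\gamma\Sigma^+\gamma^\top$ is bounded. This is the required reaction.

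For the last assertion, let $\phi(t)$ be the norm of the restriction of $\Th(t)-\Th^\circ(t)$ to $\cN_t$. For a unit vector $x\in\cN_t$, Lemmas \ref{loss} and \ref{N} give
\[
\la\La^\Th(t)x,x\ra\le K\E\int_t^T|(\Th-\Th^\circ)X^{t,x}|^2ds\le K\int_t^T\phi^2ds.
\]
Now \eqref{ineq} and Gronwall's inequality give $\phi=0$ almost everywhere.
\end{proof}

Since $\mathfrak G$ is closed, this proves one inclusion in Theorem \ref{main}. It also shows that Yong's open-loop gain lies in $\mathfrak G$ whenever his open-loop Riccati system is solvable. That gain satisfies \eqref{support} with $w_t(s)=-\Th(s)\Phi^0(s,t)B(t)$, where $\Phi^0$ is the uncontrolled fundamental matrix.

The converse inclusion takes three lemmas. Inequality \eqref{ineq} says that a self can be moved from her own optimal action only at states where she already suffers a loss. The first lemma spreads such losses to all states outside $\cN_t$.

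\begin{lemma}\label{dense}
The gains that satisfy \eqref{ineq} and $\mathop{\rm ess\,inf}|\det(\Th B)|>0$ are dense in $\mathfrak G$.
\end{lemma}

\begin{proof}
Fix $\Th^\circ+H^*\in\mathfrak G$.

\emph{Step 1. A target with many jumps.} Choose distinct times $s_i\in(0,T)$ and unit vectors $f_i\in\R^n$ such that the pairs $(s_i,f_i)$ are dense in $[0,T]\times S^{n-1}$. With $H_0$ continuous, $\kappa>0$, and $e_1$ a unit vector in $\R^m$, put
\[
H(s)=H_0(s)+\kappa\sum_{i\ge1}2^{-i}1_{[s_i,T]}(s)\,e_1f_i^\top.
\]
We can make $\|H-H^*\|_{L^2}$ as small as we wish. The function $H$ has the following property.
\begin{quote}
$(*)$\quad If $y$ is continuous on an open interval, and $Hy$ agrees there almost everywhere with a continuous function, then $y=0$ on that interval.
\end{quote}
Indeed, $Hy$ has one-sided limits and its jumps must vanish. So $f_i^\top y(s_i)=0$ whenever $s_i$ lies in the interval, and density gives $y=0$.

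\emph{Step 2. The approximating gains.} For $0<\eps<1$ and $\La\ge0$, let $F_\eps(\La)=\La(\La+\eps I)^{-1}$. We construct a gain satisfying
\begin{equation}\label{approx}
\Th_\eps(t)=\Th^\circ(t)+\alpha_\eps(t)H(t)F_\eps(\La^{\Th_\eps}(t)),\qquad1-\eps\le\alpha_\eps(t)\le1.
\end{equation}
The right side is always bounded by $\|\Th^\circ\|_\infty+\|H\|_\infty$. For a given $\alpha_\eps$ it is a Volterra map of $\Th_\eps$, so the equation is solvable.

We use $\alpha_\eps$ to keep the determinant away from zero. For any $t$ and $\La\ge0$, the polynomial
\[
\alpha\longmapsto\det\big[(\Th^\circ(t)+\alpha H(t)F_\eps(\La))B(t)\big]
\]
has degree at most $m$, and its value at $0$ is bounded away from zero. Fix $m+1$ distinct points in $[1-\eps,1]$. By Lagrange interpolation, the modulus of the polynomial is at least $2c_\eps$ at one of them, where $c_\eps>0$ does not depend on $t$ or $\La$.

Divide $[0,T]$ into short intervals and proceed backward. On each interval let $\alpha_\eps(t)$ be the first such point, with $\La$ frozen at the already known value of $\La^{\Th_\eps}$ at the right endpoint. Then solve \eqref{approx} on that interval. By the equicontinuity in Lemma \ref{loss}(i), sufficiently short intervals give $|\det(\Th_\eps B)|\ge c_\eps$. Also $|F_\eps(\La)x|^2\le\eps^{-1}\la\La x,x\ra$, so $\Th_\eps$ satisfies \eqref{ineq}.

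\emph{Step 3. Their limit.} Along a sequence $\eps\to0$, the functions $\La_\eps=\La^{\Th_\eps}$ converge uniformly to a continuous $\La\ge0$, and $\Th_\eps$ converges weakly-$*$ to a gain $\Th$. Let $\pi(t)$ be the orthogonal projection onto the range of $\La(t)$. Since $|\La(I-F_\eps(\La_\eps))|\le|\La-\La_\eps|+\eps$, we have
\begin{equation}\label{range}
\pi(I-F_\eps(\La_\eps))\to0,\qquad(I-F_\eps(\La_\eps))\pi\to0\qquad\text{for every }t.
\end{equation}
Hence $\Th\pi=(\Th^\circ+H)\pi$ almost everywhere.

If $x\in\ker\La(t)$, Lemma \ref{loss}(ii) gives $u^{t,x}+\Th_\eps X^{t,x}\to0$ in $\cU_t$. Therefore
\begin{equation}\label{opt}
u^{t,x}=-\Th X^{t,x}\qquad ds\times d\PP\text{-almost everywhere.}
\end{equation}
Take expectations, average over $[t,t+h]$, and let $h\to0$. At each Lebesgue point $t$ of $\Th$ this gives $\Th(t)x=\Th^\circ(t)x$ for all $x\in\ker\La(t)$. Combining the two identities,
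\begin{equation}\label{limit}
\Th=\Th^\circ+H\pi\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 4. The inclusion $\ker\La(t)\subset\cN_t$.} Fix $t<T$ and $x\in\ker\La(t)$, and let $(X,u)$ be the optimal pair. By \eqref{opt} and \eqref{limit}, almost every path of $H\pi X$ agrees almost everywhere with the continuous function $-u-\Th^\circ X$.

The rank of $\La$ is locally constant on an open dense set, and $\pi$ is continuous there. By $(*)$, we have $\pi X=0$ on the part of that set in $(t,T)$. Continuity gives $\La X=0$ on all of $[t,T]$, and hence $\pi X=0$ there as well. It follows that $u=-\Th^\circ X$, so $\La^\circ(t)x=0$.

We have shown that $\ker\La(s)\subset\ker\La^\circ(s)$ for every $s<T$, and that $X(s)=\Phi^\circ(s,t)x$ stays in $\ker\La(s)$. Lemma \ref{N} now gives $x\in\cN_t$.

\emph{Step 5. Conclusion.} By Step 4, $H^*(I-\pi)=0$ almost everywhere. Using \eqref{approx} and \eqref{range}, we get
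\[
\limsup_{\eps\to0}|\Th_\eps-\Th^\circ-H|\le|H(I-\pi)|\le|H-H^*|\qquad\text{almost everywhere.}
\]
The functions on the left are uniformly bounded. By Fatou's lemma,
$\limsup\|\Th_\eps-\Th^\circ-H^*\|_{L^2}\le2\|H-H^*\|_{L^2}$.
\end{proof}

Next we give the reaction a finite memory.

\begin{lemma}\label{finite}
Let $\Th$ satisfy \eqref{ineq} and $\mathop{\rm ess\,inf}|\det(\Th B)|>0$. Then $\Th$ is an $L^2$ limit of gains, each of which has a bounded right inverse and is supported by a reaction of the form
\begin{equation}\label{sep}
w_t(s)=\Psi(s)V(s,t)L(t)B(t),
\end{equation}
with bounded $\Psi,L,N$. If $C=0$, we can take $N=0$.
\end{lemma}

\begin{proof}
Let $w$ be the reaction of Proposition \ref{supp}. Enumerate all pairs $(\psi_i,\nu_i)$ of step functions on $[0,T]$ with rational breakpoints and with values in $\mathbb Q^m$ and $\mathbb Q$. Put
\[
V_i(s,t)=\exp\Big(\int_t^s\nu_i\,dW-\frac12\int_t^s\nu_i^2dr\Big).
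\]
For every $t$, the processes $\psi_iV_i(\cdot,t)$ span a dense subspace of $\cU_t$. Indeed, if $f$ is orthogonal to all of them, then $\E[f(s)V_i(s,t)]=0$ for all $i$ and almost every $s$. Since stochastic exponentials are total, $f=0$. If $C=0$, the reaction $w$ is deterministic and we use only the pairs with $\nu_i=0$.

Project the columns of $w_t$ onto the span of the first $d$ of these processes. The projections converge to $w_t$ for each $t$. They have the form $\Psi(s)V(s,t)c(t)$, where $\Psi=(\psi_1,\dots,\psi_d)$, $N={\rm diag}(\nu_1,\dots,\nu_d)$, and $c$ is measurable.

For each $j$, choose $d$ and a set $S_j$ of measure at most $1/j$ such that, outside $S_j$, the function $c$ is bounded and the projection error is at most $1/j$. Set $c=0$ on $S_j$ and $L=c(B^\top B)^{-1}B^\top$. This gives reactions $w^j$ of the form \eqref{sep}, with norms bounded uniformly in $j$.

Apply Lemma \ref{stab} to \eqref{support} with $w^j$ in place of $w$. The Volterra constants are uniform by Lemma \ref{loss}(i). The defect at $\Th$ is $\wh R_t^{-1}\E\int(w_t-w^j_t)^\top r_t\,ds$, which is bounded and is at most $K/j$ outside $S_j$. We obtain gains $\Th_j$, supported by $w^j$, such that $\Th_j\to\Th$ in $L^2$ and $\mathop{\rm ess\,sup}_{t\notin S_j}|\Th_j-\Th|\to0$. On $S_j$ we have $w^j_t=0$, and so
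\[
\Th_jB=\wh R_t^{-1}B^\top\big(\wh P(t,t)+\La^{\Th_j}(t)\big)B.
\]
Thus, for large $j$, the determinant of $\Th_jB$ is bounded away from zero both on and off $S_j$. The required right inverse is $B(\Th_jB)^{-1}$.
\end{proof}

It remains to find an $M$ for which the successors want to use the gain $\Psi$. The difficulty is that $M$ also alters the reaction, through $U$. We avoid this by letting $L$ and $M$ act at different times.

\begin{lemma}\label{realize}
Let $\Th$ have a bounded right inverse $\Th^\sharp$ and be supported by a reaction \eqref{sep}. Then $\Th$ is an $L^2$ limit of gains selected by filters $(L_j,M_j,N)$.
\end{lemma}

\begin{proof}
For a bounded measurable $\Pi:[0,T]\to\R^{n\times d}$, let $\Xi$ solve
\[
d\Xi=\big[A_\Th(\Xi-\Pi V)-B\Psi V\big]ds+\big[C(\Xi-\Pi V)+\Pi NV\big]dW,\qquad\Xi(t)=0,
\]
where $V=V(\cdot,t)$. Define the triple
\[
\by_t=\big(\Xi-\Pi V,\ -\Th(\Xi-\Pi V)-\Psi V,\ \Xi(T)\big).
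\]
It is linear in $(\Psi,\Pi)$, and $\|\by_t\|\le K\|(\Psi,\Pi)\|_{L^2(t,T)}$.

Suppose that $\Pi(s)=\int_s^TM\,dr$. Then $d(\Pi V)=-MV\,ds+\Pi NV\,dW$, so $\Phi(\cdot,t)\Pi(t)+\Xi-\Pi V$ solves \eqref{z}. Thus $\bz_t=\bx_t\Pi(t)+\by_t$. If also $LM=0$, then $U=V$, and system \eqref{system} becomes
\begin{equation}\label{relaxed}
\wh R_t\Th(t)=[\bd_t,\bx_t]_t,\qquad
\wh R_t\Psi(t)=[\bd_t,\bx_t]_t\Pi(t)+[\bd_t,\by_t]_t,
\end{equation}
with $\bd_t$ formed from the reaction \eqref{sep}. No derivative of $\Pi$ appears in \eqref{relaxed}. So this system makes sense for every bounded measurable $\Pi$.

For our data the first equation in \eqref{relaxed} holds by assumption, and it does not involve $\Pi$. The second then holds as soon as
\[
\Pi(t)=\Th^\sharp(t)\big(\Psi(t)-\wh R_t^{-1}[\bd_t,\by_t]_t\big).
\]
The right side is an affine map of $\Pi$ that satisfies \eqref{volt} globally. Hence there is a bounded solution $\Pi$.

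Approximate $\Pi$ in $L^2$ by uniformly bounded step functions that vanish near $T$, and replace each jump by a steep linear piece. We obtain uniformly bounded Lipschitz functions $\Pi_j\to\Pi$ in $L^2$, with $\Pi_j(T)=0$, whose derivatives vanish outside sets $S_j$ with $|S_j|\to0$. Put
\[
M_j=-\dot\Pi_j,\qquad L_j=L1_{[0,T]\setminus S_j}.
\]
Then $L_jM_j=0$. System \eqref{system} for the filter $(L_j,M_j,N)$ is therefore \eqref{relaxed} with $(L_j,\Pi_j)$ in place of $(L,\Pi)$.

Regard these systems as fixed point equations for the pair of gains. Their Volterra constants depend on the bounds of $L_j,\Pi_j,N$, but not on that of $M_j$, so they are uniform in $j$. The defect at $(\Th,\Psi)$ is at most
\[
K\big(1_{S_j}(t)+|\Pi_j(t)-\Pi(t)|+\|\Pi_j-\Pi\|_{L^2}\big).
\]
Lemma \ref{stab} gives bounded solutions $(\Th_j,\Psi_j)\to(\Th,\Psi)$ in $L^2$. By Theorem \ref{char}, the $j$-th filter selects $\Th_j$.
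\end{proof}

Proposition \ref{supp} and Lemmas \ref{dense}--\ref{realize} prove Theorem \ref{main}.

\section{Uniqueness.}

We now prove Theorem \ref{unique}. Let $(\Th,\Psi)$ be the linear equilibrium. Let $\mathbf\Phi$ be the fundamental matrix of the homogeneous part of \eqref{noisy} under the control \eqref{lin}. Its upper left block is $\Phi$. Put $\mathbf F={\rm diag}(\mathbf\Phi,U)$. None of these objects depends on the scale.

\begin{lemma}\label{dom}
There is a scale $\sigma$ for which \eqref{lin} is tame and
\begin{equation}\label{flow}
|\mathbf F(s,t)|\le K\sigma(s)/\sigma(t),\qquad0\le t\le s\le T.
\end{equation}
If $C=0$ and $N=0$, then $\sigma=1$ has these properties.
\end{lemma}

\begin{proof}
In the last case $\mathbf F$ is deterministic and the state is a continuous Gaussian process, so both properties hold.

In general, extend the coefficients by zero after $T$ and put $\tau_0=0$. Let $\tau_{k+1}$ be the first time $s>\tau_k$ at which $\mathbf F(s,\tau_k)$ or its inverse has operator norm $2$. Set $\sigma=4^k$ on $[\tau_k,\tau_{k+1})$. If $t$ lies in the $j$-th of these intervals and $s\ge t$ in the $k$-th, the flow property gives $|\mathbf F(s,t)|\le2^{k-j+2}$. This proves \eqref{flow}.

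The matrix $\mathbf F$ and its inverse solve linear equations with bounded coefficients. Hence, given the past at $\tau_k$, the probability that $\tau_{k+1}-\tau_k\le h$ is at most $Kh$. For any $\gamma>0$ we can thus choose $\lambda$ so that the conditional mean of $e^{-\lambda(\tau_{k+1}-\tau_k)}$ is at most $\gamma$. The conditional probability of at least $k$ jumps in $(t,T]$ is then at most $e^{\lambda T}\gamma^{k-1}$. This proves \eqref{scale}.

Finally, let $\mathcal M$ be the martingale with $\mathcal M(0)=0$ and
$d\mathcal M=\mathbf\Phi(s,\tau_j)^{-1}\binom IL d\beta^u$ on $[\tau_j,\tau_{j+1})$. Its integrand is bounded, so $\sup|\mathcal M|$ has Gaussian tails. On $[\tau_k,\tau_{k+1})$, variation of constants gives
\[
|(X,\zeta^u)|\le2^{k+1}|(x,\zeta_0)|+2\eta\sum_{j\le k}2^{k-j+1}4^j\sup|\mathcal M|\le K4^k(1+\sup|\mathcal M|).
\]
Thus \eqref{lin} is tame.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
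Fix this scale, a value of $\eta$, and a tame equilibrium $u$. We work under $\PP^u$ and write $\beta=\beta^u$. The martingale representation property is preserved by the equivalent change of measure, so it holds for $(W,\beta)$. We must show that
\[
f=u+\Th X+\Psi\zeta^u
\]
vanishes.

\emph{Step 1. Comparison with the linear strategy.} With $a_*$ from \eqref{tame}, put
\[
a(t)=\sup_{r\le t}(\E_ra_*^8)^{1/8},\qquad\ell(t)=\Big(\E_t\int_t^T|f|^2ds\Big)^{1/2}.
\]
Doob's inequality, applied to each term of the exponential series, gives $\E e^{c'a(T)^2}<\infty$ for some $c'>0$.

Let $\bp$ be the triple of $u$. Let $\bp_t$ be the triple generated by the linear feedback from $(X,\zeta^u)(t)$, with the same noises. On $[t,T]$ we have $\bp=\bp_t+\bff_t$, where
\[
\bff_t=(X^f,f-\Th X^f,X^f(T)),\qquad X^f(s)=\int_t^s\Phi(s,r)B(r)f(r)dr.
\]
By \eqref{flow}, all entries of $\bp$ and $\bff_t$ are bounded by $Ka_*\sigma(T)$. Put
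\[
D(t)=q_t(\bp,\bp)-q_t(\bp_t,\bp_t)=q_t(\bff_t,2\bp-\bff_t).
\]
The weights are Lipschitz in $t$, and the derivative of $X^f(s)$ in $t$ is $-\Phi(s,t)B(t)f(t)$. So $D$ is absolutely continuous, $D(T)=0$, and
\begin{equation}\label{Dbound}
|D(t)|\le K\vartheta_t\int_t^T|f|ds,\qquad
|\dot D(t)|\le K\vartheta_t\Big(|f(t)|+\int_t^T|f|ds\Big),\qquad
\vartheta_t=a_*\frac{\sigma(T)^2}{\sigma(t)}.
\end{equation}
By \eqref{scale} and H\"older's inequality, the process $y(t)=\E_tD(t)$ therefore satisfies
\begin{equation}\label{bsde}
dy=-\varphi\,dt+z^\top d\beta+z'dW,\qquad|\varphi|\le Ka\sigma(|f|+\ell),
\end{equation}
for some square-integrable $z,z'$. Also write
\[
f(s)=\E f(s)+\int_0^s\chi(s,r)d\beta(r)+\int_0^s\chi'(s,r)dW(r),\qquad b(r)=\int_r^T|\chi(s,r)|ds,
\]
with $\chi(s,r)=0$ for $r>s$.

\emph{Step 2. A necessary condition.} We claim that
\begin{equation}\label{nec}
|f|\le K\big(|z|/\sigma+a\ell+ab\big)\qquad dt\times d\PP\text{-almost everywhere.}
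\end{equation}
Let $t$ be a Lebesgue point of $f$, $z$, $b$ and $r\mapsto\|\chi(\cdot,r)\|_{L^2}$, regarded as functions with values in $L^2(\Omega)$. Take a constant deviation $v$ with $|v|\le1$. In this step $o(h)$ and $O(h)$ are meant in probability.

With $e$ from \eqref{error}, the density $\rho=d\PP^{u^h}/d\PP^u$ is the stochastic exponential of $\int_t^T\theta^\top d\beta$, where
\[
\theta=\frac{Bv1_{[t,t+h)}-Me}{\eta\sigma},\qquad\frac{|e(s)|}{\sigma(s)}\le\frac{Kh|v|}{\sigma(t)}.
\]
The last bound follows from \eqref{flow}. Since $\theta$ is bounded, $u^h$ is admissible. For a random quantity $\phi$, write $\partial\phi=\E_t[(\rho-1)\phi]$. We first show that
\begin{equation}\label{partial}
\begin{gathered}
|\partial D(t)|\le Kh|v|\big(|z|/\sigma+a\ell\big)(t)+o(h),\\
\int_t^T|\partial f(s)|ds\le Kh|v|\,\frac{b(t)+\ell(t)}{\sigma(t)}+o(h),\qquad
\|\partial f\|_{L^2(t,T)}=O(h).
\end{gathered}
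\end{equation}
Let $\rho_r=\E_r\rho$, and split $\rho-1$ into $\rho-\rho_{t+h}$ and $\rho_{t+h}-1$. The first part has conditional $L^4$ norm at most $Kh|v|/\sigma(t)$. By \eqref{Dbound} and H\"older's inequality it contributes the terms containing $\ell$, and $O(h)$ to the last norm. The second part equals $\int_t^{t+h}\rho_r\theta^\top d\beta$. Since $D(t)-D(t+h)$ is of order $h$ in $L^2(\Omega)$, It\^o's isometry gives
\begin{align*}
\E_t[(\rho_{t+h}-1)D(t)]&=\E_t\int_t^{t+h}\rho_rz(r)^\top\theta(r)dr+o(h),\\
\E_t[(\rho_{t+h}-1)f(s)]&=\E_t\int_t^{t+h}\rho_r\chi(s,r)\theta(r)dr.
\end{align*}
Here $|\theta|\le K|v|/\sigma(t)$. Minkowski's inequality and the choice of $t$ now give \eqref{partial}.

With $\bv$ as in \eqref{response}, the cost after the deviation is
\[
J(t;u^h)=\E_t\big[\rho\,q_t(\bp+\bv,\bp+\bv)\big]+\bar q_t\big(\E_t[\rho\bp]+\bv,\E_t[\rho\bp]+\bv\big).
\]
The process $\theta$ does not depend on the strategy. So the same expression with $\bp_t$ in place of $\bp$ is the cost of deviating from the linear strategy. By \eqref{expand}, it exceeds $[\bp_t,\bp_t]_t$ by at most $Kh|v|^2+o(h)$. By \eqref{response}, also $\|\partial\bp_t\|\le Kh|v|$. Subtracting the two expressions yields
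\begin{align*}
J(t;u^h)-J(t;u)\le{}&Kh|v|^2+o(h)+\partial D(t)
+2\E_t[\rho\,q_t(\bff_t,\bv)]+2\bar q_t(\E_t\bff_t,\bv)\\
&+2\bar q_t(\E_t\bff_t,\partial\bp_t)+2\bar q_t(\E_t\bp,\partial\bff_t)
+\bar q_t(\partial\bff_t,\partial\bff_t+2\partial\bp_t+2\bv).
\end{align*}
The last two terms of the first line add up to $2h\la\wh R_tf(t),v\ra+o(h)$.

In the second line, the first term is at most $Kh|v|\ell(t)$. Since $W$ is a Brownian motion under both measures, the state entry of $\partial\bff_t$ is $\int_t^s\E[\Phi(s,r)]B(r)\partial f(r)dr$. The entries of $\E_t\bp$ are bounded by $Ka(t)\sigma(t)$. Hence the second term is at most $Ka(t)\sigma(t)\int_t^T|\partial f|ds$. The third is $o(h)$, because $\|\partial\bff_t\|=O(h)$ and $\|\bv\|\le\sqrt h$.

Divide by $h$, and use Definition \ref{eq} along a sequence on which the remainders converge almost surely. For almost every $t$, almost surely, and for all rational $v$ with $|v|\le1$, we get
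\[
0\le K|v|^2+2\la\wh R_tf(t),v\ra+K|v|\big(|z|/\sigma+a\ell+ab\big)(t).
\]
Letting $v\to0$ in the direction of $-\wh R_tf(t)$ proves \eqref{nec}.

\emph{Step 3. A weighted estimate.} We use a weight of the kind introduced in \cite{EH} for backward equations with random Lipschitz constants. Suppose that $f=0$ on $[t_1,T]$, which is trivially true for $t_1=T$. For $t_0<t_1$ and $\lambda\ge1$, put
\[
\mu(t)=\exp\Big(\lambda\int_{t_0}^ta^2dr\Big),\qquad\mathcal I=\E\int_{t_0}^{t_1}\mu\sigma^2|f|^2dt.
\]
Assume that $2\lambda(t_1-t_0)\le c'$. Then $\mu(t_1)$ is square-integrable. Since $a_*\sigma(T)$ has all moments, $\mathcal I$ is finite and the localizations needed below can be removed.

First, since $\sigma$ is nondecreasing, Fubini's theorem gives
\[
\E\int_{t_0}^{t_1}\mu\sigma^2a^2\ell^2dt\le\mathcal I/\lambda.
\]
Second, $y(t_1)=0$. It\^o's formula for $\mu y^2$, together with \eqref{bsde} and $a\ge1$, gives
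\[
\E\int_{t_0}^{t_1}\mu|z|^2dt\le\frac1\lambda\E\int_{t_0}^{t_1}\frac{\mu\varphi^2}{a^2}dt\le K\mathcal I/\lambda.
\]
Third, for $t\le s$ let $\tilde\mu(t,s)=\sigma(t)^2\mu(t)e^{\lambda a(t)^2(s-t)}$. By the Cauchy--Schwarz inequality,
\[
(\mu\sigma^2a^2b^2)(t)\le\frac1\lambda\int_t^{t_1}\tilde\mu(t,s)|\chi(s,t)|^2ds.
\]
For fixed $s$, the process $\tilde\mu(\cdot,s)$ is adapted and nondecreasing, because $a$ and $\sigma$ are. It\^o's formula for $\tilde\mu(t,s)|\E_tf(s)|^2$ therefore gives
\[
\E\int_{t_0}^s\tilde\mu(t,s)|\chi(s,t)|^2dt\le\E\big[\mu(s)\sigma(s)^2|f(s)|^2\big].
\]
Hence $\E\int_{t_0}^{t_1}\mu\sigma^2a^2b^2dt\le\mathcal I/\lambda$.

These three estimates and \eqref{nec} give $\mathcal I\le K\mathcal I/\lambda$, where $K$ does not depend on $\lambda$, $t_0$ or $t_1$. Fix $\lambda>K$. Then $f=0$ on $[t_0,t_1]$ whenever $t_1-t_0\le c'/(2\lambda)$. After finitely many steps, $f=0$ on $[0,T]$. Thus $u$ satisfies \eqref{lin}, and it is the linear strategy.
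\end{proof}

\end{document}
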